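# Nearest Neighbor Regression on the Universal Cover of a Closed Manifold Is Universally Consistent if and only if the Fundamental Group Is Virtually Abelian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stone's theorem says that in $\mathbb R^d$ the $k$-nearest neighbor regression estimator is $L^q$-consistent for every distribution with $E|y|^q<\infty$. We ask on which complete Riemannian manifolds this remains true for the geodesic distance. Suppose that a discrete group $\Gamma$ acts properly and cocompactly by isometries, as the fundamental group of a closed manifold acts on its universal cover. We prove that the theorem holds if and only if $\Gamma$ is virtually abelian, with no assumption on the curvature. Where it fails, robust $M$-estimators based on $o(n)$ neighbors fail too, even with a smooth positive design density, a smooth unbounded regression function, bounded errors and sub-Gaussian responses. Without any group action, the theorem fails whenever the Ricci curvature is bounded below and the volume grows exponentially. It holds on a Cartan–Hadamard manifold exactly when the distance is doubling, and it fails for a metric of positive Ricci curvature on $\mathbb R^d$ for each $d\ge3$.

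**AMS Subject Classification:** Primary 62G08; Secondary 62G35, 53C23, 20F65.

**Key words and phrases:** Nearest Neighbors, Universal Consistency, Robust Estimation, Riemannian Manifolds, Besicovitch Property, Growth of Groups.

## 1 Introduction

The basic guarantee of nonparametric regression is due to Stone (1977). For predictors in $\mathbb R^d$, the average response of the $k$ nearest neighbors converges to the regression function in $L^q$ whenever $E|y|^q<\infty$, $k\to\infty$ and $k/n\to0$. Nothing else is assumed about the distribution.

For predictors on a Riemannian manifold, Pelletier (2006) studied kernel estimators in the closed case. Henry and Rodriguez (2009) introduced robust kernel and nearest neighbor estimators, and allowed noncompact manifolds such as the cylinder and the Poincaré ball. Under smoothness assumptions, they proved uniform consistency on compact sets and asymptotic normality at the Euclidean rate. These results are local, and they leave open whether the Euclidean theory also carries over globally.

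In classification the geometry causes no trouble, since every Riemannian manifold has the differentiation property used by Cérou and Guyader (2006) and Collins *et al.* (2020). For unbounded responses, Stone's argument needs a bound on how often one observation can be selected as a neighbor. Györfi *et al.* (2026) study how this requirement can be weakened in metric spaces when more moments are available. The geometric condition behind the bound is the weak Besicovitch covering property, which also governs the centered maximal operator (Aldaz, 2021).

This property has been decided for some special classes of spaces. Chi (1991) proved that a Cartan–Hadamard manifold with a compact quotient satisfies Besicovitch's covering lemma only if it is flat. Rigot (2004) and Le Donne and Rigot (2019) showed that the property fails for sub-Riemannian distances on nonabelian Carnot groups. The latter authors also showed that groups of step two admit other homogeneous distances for which it holds. Hochman (2013) linked the property to the ratio ergodic theorem, and obtained negative results for balls in the free and discrete Heisenberg groups.

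Our aim is to settle the question for all manifolds with a discrete cocompact group of isometries $\Gamma$. The answer does not depend on the metric: **Stone's theorem holds if and only if $\Gamma$ has an abelian subgroup of finite index.** Thus it holds on the cylinder and fails on the Poincaré ball.

The main difficulty is that the Besicovitch property gives no evident control of growth. The usual packing argument only covers a ball by boundedly many balls *of the same radius*. We exclude exponential growth by resampling the two ends of a random geodesic. Intermediate growth is excluded through the structure theory of approximate groups, and the remaining nilpotent case through an isoperimetric argument in the asymptotic cone.

Section 2 introduces the notation and the estimators. Section 3 reduces universal consistency to the Besicovitch property. The main results are stated in Section 4 and illustrated in Section 5. All proofs are in the Appendix.

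## 2 Nearest neighbor estimators on a manifold

### 2.1 Preliminaries

Throughout, $(M,g)$ is a connected, complete, smooth Riemannian manifold of dimension $d$, without boundary. Its distance is $d_g$, and $B(p,\rho)$ is the closed ball. We fix a point $p_0\in M$.

Points $p_1,\dots,p_n$ form a *Besicovitch family with center* $o$ if
$$d_g(p_i,p_j)>\max\{d_g(o,p_i),d_g(o,p_j)\}\qquad\text{for all } i\neq j. \tag{1}$$
In other words, $o$ is the nearest neighbor of every $p_i$. Let $\beta(M)$ be the supremum of the sizes of these families. The weak Besicovitch property is the condition $\beta(M)<\infty$.

We call $M$ *doubling* if every ball can be covered by a fixed number of balls of half its radius. A *Cartan–Hadamard manifold* is a simply connected $M$ of nonpositive sectional curvature. A group is *virtually* abelian, or nilpotent, if it has a subgroup of finite index with that property.

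### 2.2 The classical and robust estimators

Let $(y_i,\mathbf x_i)$, $i\ge1$, be independent copies of $(y,\mathbf x)\in\mathbb R\times M$, and let $\mu$ be the law of $\mathbf x$. Put $w_{ni}(p)=1/k_n$ if $\mathbf x_i$ is one of the $k_n$ points among $\mathbf x_1,\dots,\mathbf x_n$ nearest to $p$, and $w_{ni}(p)=0$ otherwise. Ties are broken uniformly at random.

Given a score function $\Psi$, define the target $r_\Psi(p)$ and the estimator $r_n(p)$ by
$$E\big(\Psi(y-r_\Psi(p))\mid \mathbf x=p\big)=0,\qquad \sum_{i=1}^n w_{ni}(p)\,\Psi(y_i-r_n(p))=0. \tag{2}$$
The choice $\Psi(t)=t$ gives the conditional mean and the classical estimator. A bounded $\Psi$ gives a robust local $M$-estimator.

Our negative results cover a wider class. Call an estimator *internal* if its value at each $p$ lies between the smallest and the largest response of the $k_n$ nearest neighbors of $p$. Local means, medians and trimmed means are internal, also when the number of neighbors is chosen from the data in $\{1,\dots,k_n\}$. So is the nearest neighbor estimator of Henry and Rodriguez (2009), with its kernel, volume density and local scale, wherever it is defined.

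## 3 Consistency

We use the following assumptions.

*H1.* Either $\Psi(t)=t$, or $\Psi$ is odd, continuous, strictly increasing and bounded.

*H2.* $k_n\to\infty$ and $k_n/n\to0$.

We say that $M$ has the *Stone property* if the classical estimator satisfies
$$E\int_M|r_n-r_\Psi|^q\,d\mu\longrightarrow0 \tag{3}$$
for every sequence as in *H2*, every $1\le q<\infty$ and every distribution with $E|y|^q<\infty$.

**Theorem 3.1.** *Assume $\beta(M)<\infty$, H1 and H2. Then (3) holds for every $1\le q<\infty$ and every distribution with $E|y|^q<\infty$.*

**Theorem 3.2.** *Assume $\beta(M)=\infty$ and $k_n/n\to0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be increasing. There are a smooth positive density $f$ and a smooth function $r$ on $M$ with the following property. If $\mathbf x$ has density $f$ and $y=r(\mathbf x)+\varepsilon$ with $|\varepsilon|\le1$, then $E\,\Phi(|y|)<\infty$, and every internal estimator $\widehat r_n$ satisfies*
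$$\limsup_{n\to\infty}\int_M|\widehat r_n-r|\,d\mu=\infty\qquad\text{almost surely.}$$

**Remark 3.1.** For symmetric errors independent of $\mathbf x$ we have $r_\Psi=r$. Hence $M$ has the Stone property if and only if $\beta(M)<\infty$. The proof of Theorem 3.1 follows Stone's argument. In Theorem 3.2 the function $r$ is unbounded, but the tails of $y$ can be as light as we wish. For instance, $\Phi(t)=e^{t^2}$ makes $y$ sub-Gaussian. The error escapes to infinity, so there is no conflict with uniform consistency on compact sets.

## 4 Manifolds with the Stone property

**Theorem 4.1.** *Suppose that the Ricci curvature of $M$ is bounded below. If $M$ has the Stone property, then*
$$\lim_{\rho\to\infty}\rho^{-1}\log \operatorname{vol}B(p_0,\rho)=0.$$

Our main result is the following.

**Theorem 4.2.** *Let a discrete group $\Gamma$ act properly and cocompactly on $M$ by isometries. The following are equivalent.*

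a) *$M$ has the Stone property.*

b) *$\beta(M)<\infty$.*

c) *$\Gamma$ is virtually abelian.*

**Remark 4.1.** The proof of b) $\Leftrightarrow$ c) also applies to a Cayley graph. One takes the vertex set as the net in the proof of Theorem 4.1, and replaces Lemma A.1 by the finiteness of balls. Thus a word metric on a finitely generated group has the weak Besicovitch property if and only if the group is virtually abelian.

The last theorem describes what the sign of the curvature gives when there is no group action. Part a) rests on a classical comparison argument and is included for contrast with c).

**Theorem 4.3.**

a) *If $M$ has nonnegative sectional curvature, it has the Stone property.*

b) *A Cartan–Hadamard manifold has the Stone property if and only if it is doubling.*

c) *For every $d\ge3$, there is a complete metric on $\mathbb R^d$ with positive Ricci curvature, bounded sectional curvature, positive injectivity radius and Euclidean volume growth that does not have the Stone property.*

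## 5 Examples

Table 1 lists some consequences of Theorems 4.1 and 4.2.

| Predictor space | Stone property | Reason |
|---|---|---|
| Any closed manifold | yes | $\Gamma$ trivial |
| Cylinder, any periodic metric | yes | $\Gamma=\mathbb Z$ |
| $\mathbb R^d$, any $\mathbb Z^d$-periodic metric | yes | $\Gamma=\mathbb Z^d$ |
| Rigid motions $SE(3)$, left-invariant metric | yes | $\Gamma=\mathbb Z^3$ |
| Poincaré ball, $d\ge2$ | no | exponential growth |
| Positive definite matrices of order $\ge2$, affine-invariant metric | no | exponential growth |
| Heisenberg group, left-invariant Riemannian metric | no | lattice not virtually abelian |

*Table 1: Validity of Stone's theorem on some predictor spaces.*

The last row shows that polynomial growth is not sufficient. The log-Euclidean metric on positive definite matrices is isometric to a Euclidean space. So for covariance matrices as predictors, the two usual metrics give opposite answers.

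## 6 Concluding Remarks

On a manifold with a discrete cocompact group of isometries, universal consistency of nearest neighbor regression is an algebraic property of that group. Bounding the score function cannot repair a failure. In the counterexamples, all the neighbors of many points lie in one small region, and within that neighborhood none of the responses looks like an outlier.

Our positive results concern equal weights and a fixed scale, as in (2). We have not classified the homogeneous manifolds of polynomial growth that admit no discrete cocompact group of isometries. We also do not know whether the Stone property implies doubling on every complete manifold.

## Appendix

**Lemma A.1.** *Let $K\subset M$ be compact and $R>0$. Besicovitch families that have center $o\in K$ and lie in $B(o,R)$ have bounded size.*

**Proof.** By compactness, there is $\lambda$ such that $\exp_o$ is $\lambda$-Lipschitz on the ball of radius $R$ for all $o\in K$. Write two members of a family as $\exp_o(au)$ and $\exp_o(bu')$, along minimal geodesics with unit directions $u,u'$ and $0<a\le b$. Their distance exceeds $b$ and is at most $\lambda a|u-u'|+b-a$. Hence $|u-u'|>1/\lambda$, which bounds the number of directions. □

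**Proof of Theorem 3.1.** Write $k=k_n$. First consider points different from $o$ that satisfy (1) with $\ge$ in place of $>$. There are at most $2d\,\beta(M)$ of them. Indeed, choose minimal geodesics from $o$ to these points. A fraction at least $1/(2d)$ of the initial directions lies in one open coordinate hemisphere. By the first variation formula, moving $o$ slightly toward the pole of that hemisphere strictly decreases the corresponding distances. This produces a Besicovitch family.

Add an independent point $\mathbf x_0$ with law $\mu$. Let each of $\mathbf x_0,\dots,\mathbf x_n$ select its $k$ nearest neighbors among the others, with independent tie breaking. Let $J$ be the set of indices $j$ that select $0$ and satisfy $\mathbf x_j\ne\mathbf x_0$.

Pick $j\in J$ farthest from $\mathbf x_0$. Delete from $J$ all $l$ with $d_g(\mathbf x_l,\mathbf x_j)<d_g(\mathbf x_0,\mathbf x_j)$, and repeat. Each step deletes at most $k$ indices, including $j$, and the picked points satisfy the nonstrict form of (1). Thus $|J|\le2d\,\beta(M)k$.

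If $m$ other points coincide with $\mathbf x_0$, each of them selects $0$ with probability at most $k/m$. By exchangeability, for every measurable $G\ge0$,
$$E\sum_i w_{ni}(\mathbf x_0)G(\mathbf x_i)\le (2d\,\beta(M)+1)\,E\,G(\mathbf x).$$

By Jensen's inequality, the linear maps
$$y\longmapsto\sum_iw_{ni}(\mathbf x_0)y_i-E(y\mid\mathbf x=\mathbf x_0)$$
are therefore uniformly bounded in $L^q$. It suffices to show that they tend to zero on a dense set. We take the variables $y=G(\mathbf x)+e$, where $G$ is bounded and continuous, and $e$ is bounded with $E(e\mid\mathbf x)=0$. The average of the $e_i$ has variance $O(1/k)$. The distance from $\mathbf x_0$ to its $k$th neighbor tends to zero in probability, because $k/n\to0$ and $\mathbf x_0$ lies in the support of $\mu$. Bounded convergence gives (3) for $\Psi(t)=t$.

For bounded $\Psi$, apply this result to the responses $\Psi(y-t)$ with $t$ rational. Strict monotonicity in $t$ gives $r_n(\mathbf x_0)\to r_\Psi(\mathbf x_0)$ in probability. Put $c=\Psi(1)/(\Psi(1)+\|\Psi\|_\infty)$. By (2), a fraction at least $c$ of the selected responses exceeds $r_n-1$, and a fraction at least $c$ lies below $r_n+1$. Hence
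$$|r_n|\le1+c^{-1}\sum_iw_{ni}|y_i|.$$
The right side converges in $L^q$, so $|r_n(\mathbf x_0)|^q$ is uniformly integrable and (3) follows. □

**Lemma A.2.** *Suppose $\beta(M)=\infty$. For all $n$ and $R$, there is a Besicovitch family $p_1,\dots,p_n$ with some center $o$ such that every ball $B(p_i,d_g(o,p_i))$ is disjoint from $B(p_0,R)$.*

**Proof.** Take a very large family, with center $o$. The number of its members in $B(p_0,R+2)$ is bounded in terms of $R$: Lemma A.1 applies to those within distance $1$ of $o$, and the others are $1$-separated. Discard these members.

If $n$ of the remaining points satisfy $d_g(o,p_i)<d_g(p_0,p_i)-R$, we are done. Otherwise, very many satisfy $d_g(p_0,p_i)-R\le d_g(o,p_i)$. For each of these, mark the point at distance $R+2$ from $p_0$ on a minimal geodesic to $p_i$. By compactness, $n$ marked points lie in one ball $B(o',1)$. For these indices,
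$$d_g(o',p_i)\le d_g(p_0,p_i)-R-1<d_g(o,p_i).$$
They form the required family, with center $o'$. □

**Proof of Theorem 3.2.** For $j\ge1$ put $T_j=4^j$ and $c_j=2^{-j-2}/(1+\Phi(T_j+1))$. Choose $n_1<n_2<\cdots$ such that
$$a_j=(2k_{n_j}+8j)/n_j\le c_j.$$

Using Lemma A.2, choose successively Besicovitch families $\{p_{ji}:1\le i\le2n_j\}$ with centers $o_j$, and small numbers $\epsilon_j>0$. With $\rho_{ji}=d_g(o_j,p_{ji})$, we can arrange that

- the compact sets $D_j=\bigcup_iB(p_{ji},\rho_{ji}+3\epsilon_j)$ are pairwise disjoint, and $D_j$ misses $B(p_0,j)$;
- $\rho_{ji}>3\epsilon_j$, and $d_g(p_{ji},p_{jl})>\rho_{ji}+4\epsilon_j$ for $l\neq i$.

Call $B(o_j,\epsilon_j)$ the *hub* of stage $j$, and the balls $B(p_{ji},\epsilon_j)$ its *leaves*. Let $f_j\geq 0$ be smooth and supported on these sets, with mass $a_j$ on the hub and mass $2^{-j-2}/(2n_j)$ on each leaf. The total mass of all the $f_j$ is at most $1/2$.

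Give the remaining mass to a smooth positive function $f_0$ with $\int_{D_j}f_0\le c_j/n_j$ for all $j$. This is possible because the $D_j$ are locally finite and miss $B(p_0,1)$. Set $f=\sum_{j\ge0}f_j$.

Choose a smooth $r$ that equals $T_j$ on the $j$th hub, takes values in $[0,T_j]$ on $B(o_j,2\epsilon_j)$, and vanishes outside these balls. Then $E\,\Phi(|y|)\le\Phi(1)+\sum_j2c_j\Phi(T_j+1)<\infty$.

Regard the first $n_j$ observations as drawn from the mixture $f$. With probability at least $1-c_j$, none of those drawn from $f_0$ falls in $D_j$. By Chernoff's bound, with probability at least $1-e^{-j}$ the $j$th hub contains at least $k_{n_j}$ of them. By the Borel–Cantelli lemma, almost surely both events occur for all large $j$.

At least half of the $2n_j$ leaves contain no observation. Let $p$ lie in an empty leaf, with index $i$. Every point of the hub is within $\rho_{ji}+2\epsilon_j$ of $p$. The other leaves and the complement of $D_j$ are farther away. So all the neighbors of $p$ lie in the hub, and $\widehat r_{n_j}(p)\ge T_j-1$, whereas $r(p)=0$. Therefore
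$$\int|\widehat r_{n_j}-r|\,d\mu\ge(4^j-1)2^{-j-3}\longrightarrow\infty.\qquad\square$$

When $N=\beta(M)$ is finite, (1) has the following consequence:
$$\text{among any $N+1$ points of a ball of radius $\rho$, two are at distance at most $\rho$.} \tag{4}$$

**Lemma A.3.** *Assume (4). Let $Y,Y'$ be independent, with a common law $\nu$ that has finite support in a ball of radius $\rho$. Then, for every $\delta>0$,*
$$P\{\nu(B(Y,\rho))<\delta\}\le N\delta\qquad\text{and}\qquad P\{d_g(Y,Y')\le\rho\}\ge\frac1{4N}.$$

**Proof.** Among the support points $z$ with $\nu(B(z,\rho))<\delta$, choose a maximal subset with pairwise distances greater than $\rho$. It has at most $N$ elements, and the balls of radius $\rho$ around them cover all such points. This proves the first bound. The second follows by taking $\delta=1/(2N)$. □

**Proof of Theorem 4.1.** By Theorem 3.2, $N=\beta(M)<\infty$. Put $c=1/(4N)$. Let $\Lambda$ be a maximal $1$-separated subset of $M$, and let
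$$v(\rho)=\max_{z\in\Lambda}|\Lambda\cap B(z,\rho)|.$$
By the Bishop–Gromov inequality, $v(\rho)$ is finite and $\operatorname{vol}B(p_0,\rho)\le Cv(\rho+2)$. Splitting a minimal geodesic gives $v(\rho+\rho')\le v(\rho+1)v(\rho'+1)$. So $\log v(\rho+2)$ is subadditive, and
$$h=\lim_{\rho\to\infty}\rho^{-1}\log v(\rho)$$
exists. We assume $h>0$ and construct $N+1$ points that violate (4).

*Step 1: a random geodesic.* Let $L$ be large, and put $\ell=L+2$ and $u=v(\ell)$. Choose a ball of radius $2NL$ whose intersection $A$ with $\Lambda$ has $v(2NL)$ elements. By Lemma A.3, at least $c|A|^2$ ordered pairs of points of $A$ are at distance at most $2NL$.

For each such pair, fix one chain $\xi=(\xi_0,\dots,\xi_{2N})$ in $\Lambda$ that joins its two points and has steps of length at most $\ell$. It is obtained by subdividing a minimal geodesic. Let $\Omega$ be the set of these chains. Then $|\Omega|\ge c|A|^2$, and a chain of $\Omega$ is determined by its endpoints.

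For $0\le i\le N$, define the head and the tail
$$H_i(\xi)=(\xi_0,\dots,\xi_{N-i}),\qquad T_i(\xi)=(\xi_{2N-i},\dots,\xi_{2N}).$$
Draw $\xi$ uniformly from $\Omega$. Then, independently for each $i$ given $\xi$,

1. draw $\alpha^i$ uniformly among the chains of $\Omega$ with head $H_i(\xi)$;
2. draw $\zeta^i$ uniformly among the chains of $\Omega$ with tail $T_i(\alpha^i)$.

Each $\alpha^i$ and each $\zeta^i$ is uniform on $\Omega$. Let $z_i=\zeta^i_N$ be the middle point of $\zeta^i$.

*Step 2: with probability bounded below, all the $z_i$ lie in $B(\xi_N,N\ell)$.* Put $\delta=1/(6N(N+1))$. Given the head $H_i$, the middle point of a chain lies in a fixed ball of radius $i\ell$. By Lemma A.3,
$$P\{d_g(\alpha^i_N,\xi_N)\le i\ell\mid\xi\}\ge\delta$$
outside a set of $\xi$ of probability at most $N\delta$.

Given the tail $T_i$, the middle point lies in a fixed ball of radius $(N-i)\ell$. Call $\alpha^i$ *bad* if
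$$P\{d_g(z_i,\alpha^i_N)\le(N-i)\ell\mid\alpha^i\}<\delta^2.$$
By Lemma A.3, this has probability at most $N\delta^2$. By Markov's inequality, $P\{\alpha^i\text{ is bad}\mid\xi\}\le\delta/2$ outside a set of $\xi$ of probability at most $2N\delta$.

Thus, outside a set of probability at most $3N\delta$,
$$P\{d_g(z_i,\xi_N)\le N\ell\mid\xi\}\ge\delta^3/2.$$
With probability at least $1/2$, this holds for all $i$ at once. Conditional independence gives
$$P\{z_0,\dots,z_N\in B(\xi_N,N\ell)\}\ge\tfrac12(\delta^3/2)^{N+1}. \tag{5}$$
This bound does not depend on $L$.

*Step 3: the $z_i$ are far apart.* Fix $i>j$. The head $H_i$ is a part of $H_j$. So, given $H_i(\xi)=s$, the chains $\alpha^i$ and $\alpha^j$ are independent and uniform among the chains with head $s$. Hence $z_i$ and $z_j$ are conditionally independent, and
$$P\{z_j=z\mid H_i=s\}=\sum_t\frac{P\{H_i=s,\,T_j=t\}}{P\{H_i=s\}\,P\{T_j=t\}}\;P\{\xi_N=z,\,T_j=t\}. \tag{6}$$
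The probabilities on the right refer to one uniform chain, and $t$ is the value of $T_j(\alpha^j)$.

There are at most $|A|u^{N-i}$ heads $s$ and at most $|A|u^j$ tails $t$. Fix $\eta>0$. Call a head *rare* if its probability is less than $\eta/(|A|u^{N-i})$, and a tail *rare* if its probability is less than $\eta/(|A|u^j)$. The probability that $H_i(\xi)$ or $T_j(\alpha^j)$ is rare is at most $2\eta$.

A head and a tail determine the chain, so $P\{H_i=s,T_j=t\}\le1/|\Omega|$. At most $u^{2N}$ chains have a given middle point, so $P\{\xi_N=z\}\le u^{2N}/|\Omega|$. If $s$ is not rare, the terms of (6) with $t$ not rare therefore add up to at most
$$\frac{|A|^2u^{N-i+j}}{\eta^2|\Omega|}\cdot\frac{u^{2N}}{|\Omega|}\le\frac{u^{3N-1}}{c^2\eta^2|A|^2}.$$
Summing over $z\in\Lambda\cap B(z_i,N\ell)$ gives
$$P\{d_g(z_i,z_j)\le N\ell\}\le2\eta+\frac{v(N\ell)\,v(\ell)^{3N-1}}{c^2\eta^2\,v(2NL)^2}=2\eta+\frac{e^{-hL+o(L)}}{c^2\eta^2}.$$

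Since $\eta$ is arbitrary, this probability tends to zero as $L\to\infty$. Together with (5), this contradicts (4). Hence $h=0$. □

For the next lemma, recall that a Carnot group is a simply connected nilpotent Lie group whose Lie algebra is graded and generated by its first layer $V$. A norm on $V$ defines the left-invariant *sub-Finsler distance*, which is the least length of a horizontal path between two points. Besicovitch families built from dilations, and the reduction to a quotient, appear in the work of Rigot (2004) and Le Donne and Rigot (2019). We need the conclusion for an arbitrary norm.

**Lemma A.4.** *Every nonabelian sub-Finsler Carnot group contains an infinite Besicovitch family.*

**Proof.** Take the quotient by all layers beyond the second and by a hyperplane of the second layer. The projection does not increase distances, and horizontal paths lift with the same length. So a Besicovitch family centered at the identity lifts to such a family. We may therefore work in $V\times\mathbb R$, with
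$$(v,z)(v',z')=(v+v',\,z+z'+\omega(v,v')),$$
where $\omega\neq0$ is skew-symmetric. The dilation $\delta_s(v,z)=(sv,s^2z)$ multiplies distances by $s$.

For $\|v\|\le1$, let $Z(v)$ be the largest $z$ such that $(v,z)$ lies in the closed unit ball. This ball is a compact neighborhood of the identity, so $Z$ is upper semicontinuous and $Z(0)>0$.

The point $(0,4Z(0))$ is at distance at most $2$ from the identity. Halving a geodesic, we write it as a product $(v,z_1)(-v,z_2)$ of two points of the unit ball. Then $z_1+z_2=4Z(0)$. After replacing $v$ by $-v$ if necessary, $Z(v)\ge2Z(0)$.

Let $t$ maximize $Z(tv)-tZ(0)/2$ on $[0,1]$. The value at $1$ exceeds the value at $0$, so $t>0$. Put $w=tv$, $z=Z(w)$ and $a=(w,z)$. By maximality, there is $s_0\in(0,1)$ such that
$$Z((1-s)w)\le z-stZ(0)/2<(1-s^2)z\qquad\text{for }0<s\le s_0.$$
Thus $(\delta_sa)^{-1}a=((1-s)w,(1-s^2)z)$ lies outside the unit ball. In other words, the distance from $\delta_sa$ to $a$ exceeds $1$.

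The point $a_i=\delta_{s_0^i}a$ is within $s_0^i$ of the identity. For $i<j$, the distance from $a_i$ to $a_j$ exceeds $s_0^i$. So the $a_i$ satisfy (1). □

We also use three published results.

**(F1)** *For every $c>0$ there is $\kappa>0$ with the following property. If a finite nonempty subset $A$ of a group has at least $c|A|^3$ solutions of $a_1a_2=a_3a_4$, then $|A\cap xG|\ge\kappa|A|$ for some element $x$ and some virtually nilpotent subgroup $G$.*

Indeed, by Theorem 5.4 of Tao (2008), a fixed fraction of $A$ lies in a left translate of a finite $K$-approximate group, with $K=K(c)$. By Theorem 1.6 of Breuillard *et al.* (2012), such a set is covered by $O_K(1)$ left cosets of a subgroup $G$ that is nilpotent modulo a finite normal subgroup. The centralizer of that finite subgroup in $G$ is nilpotent and has finite index.

**(F2)** (Pansu, 1983; see also Breuillard, 2014.) *Let a virtually nilpotent group $\Gamma$ act properly and cocompactly by isometries on a proper geodesic space. After its distance is divided by $t$, the space converges as $t\to\infty$, in the pointed Gromov–Hausdorff sense, to a sub-Finsler Carnot group. The limit is abelian only if $\Gamma$ is virtually abelian.*

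**(F3)** (Burago, 1992; in this form, Cerocchi and Sambusetti, 2016.) *Let $\mathbb Z^m$ act properly and cocompactly by isometries on a length space with base point $p_0$. There is a norm on $\mathbb R^m$ such that the distance from $p_0$ to $\gamma p_0$ differs from $\|\gamma\|$ by a bounded amount.*

**Proof of Theorem 4.2.** The equivalence of a) and b) is Remark 3.1.

*b) implies c).* Let $N=\beta(M)$. The group $\Gamma$ has a finite symmetric generating set $S$ containing the identity. The sets
$$A_\rho=\{\gamma\in\Gamma:d_g(p_0,\gamma p_0)\le\rho\}$$
are finite and symmetric. The translates of $B(p_0,1)$ have bounded overlap, so $|A_\rho|\le C\operatorname{vol}B(p_0,\rho+1)$. Cocompactness bounds the Ricci curvature. By Theorem 4.1, $|A_\rho|$ grows subexponentially.

Apply Lemma A.3 to $\gamma p_0$, with $\gamma$ uniform on $A_\rho$. At least $|A_\rho|^2/(4N)$ pairs in $A_\rho$ satisfy $\gamma^{-1}\gamma'\in A_\rho$. By symmetry of $A_\rho$ and the Cauchy–Schwarz inequality, the equation $a_1a_2=a_3a_4$ has at least $|A_\rho|^3/(4N)^2$ solutions in $A_\rho$. So (F1) applies to every $A_\rho$, with a constant $\kappa$ that does not depend on $\rho$.

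We now count cosets, as in the deduction of Gromov's theorem in Breuillard *et al.* (2012). Fix an integer $t>2/\kappa$, and choose $R$ with $S^t\subset A_R$. By subexponential growth, there is $\rho$ with $|A_{\rho+R}|\le2|A_\rho|$. Take $x$ and $G$ from (F1) for this $\rho$.

Each coset $sxG$ with $s\in S^t$ contains at least $\kappa|A_\rho|$ elements of $A_{\rho+R}$. Hence there are fewer than $t$ such cosets. The increasing sequence
$$xG\subset SxG\subset\cdots\subset S^txG$$
must then have two equal consecutive terms. Their common value is invariant under $S$, so it is all of $\Gamma$. Thus $G$ has finite index, and $\Gamma$ is virtually nilpotent.

Suppose that $\Gamma$ is not virtually abelian. Then the limit in (F2) is nonabelian, and it contains an infinite Besicovitch family by Lemma A.4. The inequalities (1) are strict and invariant under scaling. Every finite subfamily can therefore be approximated by a Besicovitch family in $M$, which contradicts b).

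*c) implies b).* If $\Gamma$ is finite, then $M$ is compact and Lemma A.1 applies. Otherwise, apply (F3) to a subgroup $\mathbb Z^m$ of finite index. Sending each point to a nearest orbit point gives a map $\pi:M\to\mathbb R^m$ and a constant $C>0$ with
$$\big|\,d_g(p,p')-\|\pi(p)-\pi(p')\|\,\big|\le C\qquad\text{for all }p,p'\in M.$$

Consider a Besicovitch family with center $o$. By cocompactness and Lemma A.1, boundedly many of its members lie in $B(o,5C)$. For the others, $v_i=\pi(p_i)-\pi(o)$ has norm at least $4C$.

Suppose that $i\ne j$, that $\|v_i\|\le\|v_j\|$, and that the unit vectors $v_i/\|v_i\|$ and $v_j/\|v_j\|$ are within $1/2$ of each other. Then
$$d_g(p_i,p_j)\le\|v_j-v_i\|+C\le\|v_j\|-\tfrac12\|v_i\|+C\le d_g(o,p_j),$$
contrary to (1). So these unit vectors are $1/2$-separated, and there are at most $5^m$ of them. □

**Proof of Theorem 4.3.** By (1), the Euclidean comparison triangle of $o,p_i,p_j$ has angle greater than $\pi/3$ at $o$.

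a) By Toponogov's theorem, minimal geodesics from $o$ to the $p_i$ make pairwise angles greater than $\pi/3$. Their number is bounded in terms of $d$.

b) In a Cartan–Hadamard manifold, comparison angles do not decrease when geodesics are prolonged. Prolong the geodesics from $o$ to the $p_i$ to a common length $R$. Their endpoints lie in $B(o,R)$ and are pairwise more than $R$ apart. If $M$ is doubling, their number is bounded.

If $M$ is not doubling, there are arbitrarily large sets with all pairwise distances in an interval $(R/2,2R]$. By Ramsey's theorem, there are arbitrarily large sets $\{p_1,\dots,p_n\}$ with all pairwise distances in an interval $[0.9D,D]$. The barycenter $o$ of such a set satisfies the variance inequality (Sturm, 2003)
$$d_g^2(p,o)+\frac1n\sum_id_g^2(o,p_i)\le\frac1n\sum_id_g^2(p,p_i)\qquad\text{for all }p\in M.$$
Averaging over $p=p_j$ gives $n^{-1}\sum_id_g^2(o,p_i)\le D^2/2$. So at least $n/3$ of the points satisfy $d_g^2(o,p_i)\le3D^2/4<(0.9D)^2$. They form a Besicovitch family.

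c) We twist the spheres of an almost conical metric by slowly varying volume-preserving diffeomorphisms. This device is due to Colding and Naber (2013), who used it to construct Ricci limit spaces in which angles are not defined.

*The metric.* Let $m=d-1\ge2$, and let $g_0$ be the round metric on $S^m$. Choose a smooth odd function $\chi$ that is positive on $(0,\infty)$, with $\chi'(0)>0$ and $\chi(t)=1/(t\log^2t)$ for $t\ge3$. Define $\varphi$ by
$$\varphi(0)=0,\qquad\varphi'(0)=1,\qquad\varphi''=-b\chi,$$
where $b>0$ is so small that $\varphi'\ge0.99$. In polar coordinates, put
$$g=dt^2+\varphi(t)^2g_t,\qquad g_t=F_t^*g_0.$$
Here $F_t$ is a smooth family of volume-preserving diffeomorphisms of $S^m$, equal to the identity for $t\le3$. The metric $g$ is smooth and complete, $t$ is the distance from the origin, and the curvature is positive for $t\le3$.

The endomorphism $Q=\frac12g_t^{-1}\partial_tg_t$ has trace zero. We shall arrange that
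$$|Q|+|\nabla Q|+t|\partial_tQ|\le\frac{\eta}{t\log t}\qquad\text{for }t\ge3, \tag{7}$$
where the norms and $\nabla$ refer to $g_t$, and $\eta\le0.005$ is small.

The spheres have shape operator $(\varphi'/\varphi)I+Q$. For $X$ tangent to a sphere, the Riccati, Codazzi and Gauss equations give
$$\operatorname{Ric}(\partial_t,\partial_t)=-m\frac{\varphi''}{\varphi}-|Q|^2,\qquad \operatorname{Ric}(\partial_t,X)=(\operatorname{div}Q)(X),$$
and the tangential block of the Ricci operator is
$$\Big((m-1)\frac{1-\varphi'^2}{\varphi^2}-\frac{\varphi''}{\varphi}\Big)I-\partial_tQ-m\frac{\varphi'}{\varphi}Q.$$

Consider $t^2\operatorname{Ric}$ in a $g$-orthonormal frame, for $t\ge3$. Its radial entry is at least $(mb-\eta^2)/\log^2t$. Its mixed block has norm at most $C\eta/\log t$. Its tangential block is at least $1-\varphi'(3)^2-C\eta$, where $C$ depends only on $m$. Thus $\operatorname{Ric}>0$ once $\eta$ is small.

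The same equations show that the sectional curvature is bounded. The volume element is $\varphi^m\,dt\,d\mathrm{vol}_{g_0}$, so the volume growth is Euclidean. By the Bishop–Gromov inequality, the volumes of unit balls are bounded below. The injectivity radius is therefore positive (Cheeger *et al.*, 1982).

*A distance estimate.* Let $\rho<R$, and let $u,u'\in S^m$ be at $g_\rho$-distance at least $3$. We claim that
$$d_g\big((\rho,u),(R,u')\big)>R. \tag{8}$$
A path between these points that enters $\{t<\rho/2\}$ is longer than $R$. So consider a path $(t(s),u(s))$ in $\{t\ge\rho/2\}$. By (7),
$$\varphi(t)|\dot u|_{g_t}\ge\kappa(t)|\dot u|_{g_\rho},\qquad\text{where }\kappa(t)=0.99\,t\,\min(t/\rho,\rho/t)^\eta.$$
The function $w=0.4\rho/\kappa$ satisfies $w\le1$ on $[\rho/2,\infty)$ and $\int_\rho^\infty w^2\,dt\le0.17\rho$. By the Cauchy–Schwarz inequality, the speed of the path is at least
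$$\sqrt{1-w^2}\,|\dot t|+w\varphi|\dot u|_{g_t}\ge(1-w^2)|\dot t|+0.4\rho\,|\dot u|_{g_\rho}.$$
Its length is therefore at least $(R-\rho)-0.17\rho+1.2\rho>R$. This proves (8).

*The choice of $F_t$.* Fix distinct points $u_1,u_2,\dots$ of $S^m$. We treat the pairs $(n,i)$ with $1\le i\le n$ in lexicographic order. Suppose that $F_t$ has been defined for $t\le t_0$, where $t_0\geq3$.

Since $m\ge2$, volume-preserving isotopies act transitively on $n$-tuples of distinct points (Boothby, 1969). Choose such an isotopy $G_s$, $0\le s\le1$, that starts at the identity and is stationary near both ends. We require that $G_1\circ F_{t_0}$ send $u_i$ to the north pole, and every other $u_l$ with $l\le n$ to within $0.1$ of the south pole. Set
$$F_t=G_{s(t)}\circ F_{t_0},\qquad s(t)=\epsilon(\log\log t-\log\log t_0),$$
up to the radius $\rho_{ni}$ at which $s=1$.

We have $s'=\epsilon/(t\log t)$ and $|s''|\le2\epsilon/(t^2\log t)$. Hence (7) holds on this stage if $\epsilon\in(0,1]$ is small enough. Each stage increases $\log\log t$ by at least $1$, so $F_t$ is defined for all $t$.

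For $i<l\le n$, the points $u_i$ and $u_l$ are at $g_{\rho_{ni}}$-distance greater than $3$. By (8), the points $(\rho_{ni},u_i)$, $1\le i\le n$, form a Besicovitch family centered at the origin. Thus $\beta(M)=\infty$. □
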